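# Polynomial-time inference for collective hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collective graphical models are used when individuals cannot be followed and only head counts are available. In the basic case, $M$ individuals move independently for $T$ steps of a Markov chain on $L$ states, and some of the counts are reported with noise. Exact inference is intractable, and the approximations in use have no accuracy guarantee at polynomial cost. We show that if the noise is log-concave in the true count, then for every data set the likelihood can be approximated, and the posterior sampled, in time polynomial in $L$, $T$ and $\log M$. This covers exact, missing and censored counts, as well as Poisson, binomial, Gaussian and Laplace noise. The condition is sharp: together with exact counts, any single noise function that is not log-concave makes approximation NP-hard.

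*AMS subject classification:* 68W20, 68Q17, 60J10
*Key words and phrases:* collective graphical model, aggregate data, MCMC, Lorentzian polynomial
*Short title:* Inference from head counts

## 1 Introduction

Data often describe a population when the model describes an individual. Bird watchers report how many birds they saw at each site, but not which birds. Mobility data are released as counts, often with noise added for privacy. Collective graphical models were introduced by Sheldon and Dietterich [13], following [14], for learning from such data. Learning rests on inference, that is, on computing the likelihood of the reports and the posterior of the true counts.

The graph used for migration and mobility is a chain. Consider $M$ independent copies of a Markov chain $(X_1,\dots,X_T)$ on $L$ states. The transition matrices may depend on time and may contain zeros. Let $n_t(i)$ be the number of copies in state $i$ at time $t$, and $n_t(i,j)$ the number of these that move on to $j$. The counts are reported through independent noise channels. Once the data $y$ are fixed, each count therefore carries its own function $g$, where $g(k)$ is the probability or density of its report when the count equals $k$. An unreported count has $g\equiv1$. The likelihood $p(y)$ is the expected product of all these factors.

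Computing $p(y)$ exactly is #P-hard, since for $T=2$ with all state counts observed to be one it is a multiple of a permanent. Sheldon, Sun, Kumar and Dietterich [15] gave exact algorithms that are polynomial in $M$ or in $L$, but not in both, and proved NP-hardness on trees. This left open whether guaranteed approximate inference is possible in polynomial time on a chain. The answer turns out to depend on one property of the noise.

**Definition 1.1.** A nonnegative function $g$ on the integers is *log-concave* if its support is an interval and $g(k)^2\ge g(k-1)g(k+1)$ for all $k$.

Examples are indicators of intervals, $e^{-(y-k)^2/2\sigma^2}$, $e^{-|y-k|/\sigma}$, the Poisson likelihood $(ak+b)^ye^{-ak}$ and the binomial likelihood $\binom ky(1-p)^k$.

An instance consists of rational initial and transition probabilities, the number $M$ in binary, and the functions $g$. For each $g$ we are given the endpoints of its support in $\{0,\dots,M\}$, and $\log g(k)$ can be computed in time polynomial in the input length and the number of digits requested.

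**Theorem 1.2.** *There is a randomized algorithm which, given an instance in which every $g$ is log-concave and $\epsilon\in(0,1/2)$, decides whether $p(y)>0$ and, if so, returns*

* *a number that is within $\epsilon$ of $\log p(y)$ with probability at least $1-\epsilon$, and*
* *a table of all the counts, whose law is within $\epsilon$ of the posterior in total variation.*

*The running time is polynomial in the input length and $1/\epsilon$. In particular it is polynomial in $L$, $T$ and $\log M$ jointly.*

Multiplying $g(k)$ by $k$, or by the indicator of an interval, preserves log-concavity. Hence posterior means and tail probabilities of counts can also be found with small relative error.

**Theorem 1.3.** *Fix a function $g$ on the nonnegative integers, computable as above, that is not log-concave. Consider instances in which each count is unreported, is reported exactly, or carries the function $g$. Unless NP = RP, no randomized polynomial-time algorithm approximates $p(y)$ within a factor 2 on these instances, even if $M$ is given in unary.*

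The proof of Theorem 1.2 uses the Lorentzian polynomials of Brändén and Huh [4]. A set $A\subset\mathbb Z^k$ is *M-convex* if, whenever $a,b\in A$ and $a_i>b_i$, there is a $j$ with $a_j<b_j$ and $a-e_i+e_j\in A$.

**Definition 1.4.** A finitely supported $F:\mathbb Z^k\to[0,\infty)$ is a *Lorentzian function* if its support is M-convex and, for every $a\in\mathbb Z^k$, the matrix $(F(a+e_i+e_j))_{i,j}$ has at most one positive eigenvalue.

If $F$ is supported on $\mathbb N^k$, this says that $\sum_aF(a)z^a/a!$ is a Lorentzian polynomial [4, Theorem 2.25]. Indeed, the matrices with $a\notin\mathbb N^k$ vanish outside one row and column, so they satisfy the condition automatically.

The definition is invariant under translation. It is also preserved by restriction to a box. M-convexity survives such a restriction, and a bound on one coordinate can only lower a diagonal entry of a matrix, zero out rows and columns, or make it vanish outside one row and column. Finally, $(k,-k)\mapsto g(k)$ is Lorentzian exactly when $g$ is log-concave.

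**Theorem 1.5** ([4, Sections 2 and 3]; for (d) see also [2]).

(a) *Products of nonnegative linear forms are Lorentzian polynomials. The class is closed under nonnegative linear substitutions and derivatives in nonnegative directions.*

(b) *The convolution of two Lorentzian functions is Lorentzian.*

(c) *A Lorentzian polynomial of degree at most $r$ in $z$ remains Lorentzian when each $z^j$ is replaced by $\binom rj^{-1}$ times the $j$th elementary symmetric polynomial in $r$ new variables.*

(d) *A multiaffine Lorentzian polynomial remains Lorentzian when its nonzero coefficients are raised to a power in $[0,1]$.*

Suppose that $2n$ elements are divided into $n$ pairs. A *transversal* is a set with one element from each pair. The next result is proved in the appendix.

**Theorem 1.6.** *Let $f$ be a positive function on the $n$-element subsets such that $\sum_Sf(S)z^S$ is Lorentzian and $|\log f|\le\Gamma$, where $\Gamma\ge1$ is known. Then the sum of $f$ over transversals can be estimated within a factor $1\pm\epsilon$ with probability $1-\epsilon$, and a transversal can be sampled proportionally to $f$ within total variation $\epsilon$, in time polynomial in $n,\Gamma,1/\epsilon$. It suffices to have an oracle for $f$ whose relative error and failure probability are inverse polynomial.*

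We also use two standard algorithms. In both, functions are given by polynomial-time evaluation routines.

**Theorem 1.7.**

(a) [7] *A continuous concave function can be maximized over a rational polytope, to additive error $1$, in polynomial time.*

(b) [11] *Suppose that for a log-concave function on $\mathbb R^k$ we know a ball containing its support, and a ball on which it is within a constant factor of its maximum. Then it can be integrated within $1\pm\delta$ with probability $1-\delta$, and sampled within total variation $\delta$, in time polynomial in $k$, $1/\delta$ and the logarithm of the ratio of the radii.*

**Remarks on notation.** For a nonnegative vector $b$, write $|b|$ for the sum of its entries. If the entries are integers, put $\operatorname{mult}(b)=|b|!/\prod b_e!$. Constants in $O(\cdot)$ are absolute. Real numbers are computed to polynomially many digits without further comment.

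**Other remarks.** Earlier approaches to approximate inference include the Gibbs sampler of [13], convex relaxations of the posterior mode and associated message passing [15, 16, 17], a Gaussian approximation for large $M$ [10], and local optimization of the mode on chains [1]. See [3] for an application to privacy. To our knowledge, none of these is guaranteed to approximate the likelihood or the posterior in polynomial time. When all state counts are known exactly and no transition counts are reported, the problem splits into permanents. The algorithm of Jerrum, Sinclair and Vigoda [8] then applies, at a cost polynomial in $M$ rather than $\log M$.

The method behind Theorem 1.6 is not ours. Annealing with reweighted defects comes from [8]. The transport inequality in the appendix, and the way it is applied, follow our recollection of a recent preprint on common bases of matroids [12]. We prove the weighted statement in full and use no result of that preprint. Separating small from large coordinates, and replacing sums over the latter by integrals, is familiar from contingency tables [5, 6]. As we recall, it is also used for unweighted counting in companions of [12]. The contribution here is to show that the collective posterior, with its factorials at hidden states, has Lorentzian structure, and to keep that structure while reducing the dependence on $M$ to $\log M$.

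## 2 Proof of Theorem 1.2

We first pass from individuals to counts. Build an acyclic network with an edge for each pair $(t,i)$, and an edge from the head of $(t,i)$ to the tail of $(t+1,j)$ for each transition. Join a source to the first layer and the last layer to a sink. Give each edge the log-concave function $g_e(k)=g(k)p^k$. Here $g$ belongs to the corresponding count, $p$ is the corresponding initial or transition probability, and an absent factor is $1$.

Let $m$ be the number of edges. A *flow* will mean a nonnegative flow of value $M$. Write $x_{(v)}$ for the vector of values of $x$ on the edges entering $v$. Tracing the individuals backwards from the sink shows that an integer flow $x$ arises from exactly $\prod_v\operatorname{mult}(x_{(v)})$ tuples of paths. Thus the posterior is proportional to

$$W(x)=\prod_v\operatorname{mult}(x_{(v)})\prod_eg_e(x_e),$$

and $p(y)$ equals $Z=\sum_xW(x)$.

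The real flows that lie between the endpoints of the supports of the $g_e$ form an integral polytope $\mathcal P$. So $Z>0$ exactly when $\mathcal P$ is nonempty, which we check and then assume. It is enough to achieve errors of order $\epsilon$.

We will confine the flow to a box. Edges with a narrow range will be written in unary and handled by Theorem 1.6, and the others will be summed out by integration. The first two lemmas prepare for these two tasks.

For the first lemma, give each edge a number $p_e>0$ and a log-concave function $G_e$ with finite support in $\mathbb N$. Give each vertex a finitely supported log-concave function $\kappa_v$ on $\mathbb Z$, and put

$$\mu_v(b)=\operatorname{mult}(b)\prod_{e\text{ entering }v}p_e^{b_e}.$$

Declare some edges to be *cut*. A *configuration* assigns one value $x_e$ to each uncut edge. It assigns two values to each cut edge: $\alpha_e$, seen by its tail, and $\beta_e$, seen by its head. All values lie in the support of $G_e$. Let $b_v$ be the vector of incoming values seen by $v$. The *excess* $\sigma_v$ is inflow minus outflow, with $M$ added at the source and subtracted at the sink. The weight of a configuration is

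$$\prod_{e\text{ uncut}}G_e(x_e)\prod_{e\text{ cut}}G_e(\alpha_e)\prod_v\mu_v(b_v)\kappa_v(\sigma_v).\tag{1}$$

If $|\alpha|=|\beta|$, let $F(\alpha,\beta)$ be the total weight of the configurations with these cut values. Otherwise let $F(\alpha,\beta)=0$.

**Lemma 2.1.** *$F$ is a Lorentzian function of $(\alpha,-\beta)$.*

*Proof.* Identify a function on a lattice with the Laurent polynomial having it as coefficients, so that convolution becomes multiplication. For each vertex take

$$\sum_b\mu_v(b)\,\xi_v^{|b|}\prod_{e\text{ entering }v}\zeta_e^{-b_e}.$$

First let each $b_e$ range over $\{0,\dots,K\}$. Multiplying by $\prod\zeta_e^K$ and dividing each monomial by the factorials of its exponents gives $\prod_e\big((p_e\xi_v+\zeta_e)^K/K!\big)$. So the coefficient function is Lorentzian. For large $K$, we may then restrict each $b_e$ to the support of $G_e$.

For an edge $e$ with tail $v$ take $\sum_kG_e(k)(\zeta_e/\xi_v)^k$, with a new variable $\zeta'_e$ in place of $\zeta_e$ if $e$ is cut. For each vertex take also $\sum_j\kappa_v(j+M_v)(\xi_0/\xi_v)^j$. Here $\xi_0$ is another new variable, and $M_v$ is $M$ at the source, $-M$ at the sink and $0$ elsewhere. These coefficient functions are Lorentzian by log-concavity.

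Multiply all the factors, using Theorem 1.5(b). Then take the constant term in every $\xi$ and in $\zeta_e$ for uncut $e$, which is a restriction to a box. What remains is $\sum F(\alpha,\beta)(\zeta')^\alpha\zeta^{-\beta}$. ∎

**Lemma 2.2.** *Let $V$ be continuous and concave on a rational polytope $Q\subset\mathbb R^k$, and let $w$ satisfy $|\log w-V|\le1$ on $Q\cap\mathbb Z^k$. Assume that $V$ and $\log w$ are computable in polynomial time. Suppose that we know $z_0$ and $R\ge2$ such that the cube $z_0+[-R,R]^k$ lies in $Q$, and $V\ge\max V-R$ on this cube. Then $\sum_zw(z)$ can be estimated, and $w$ sampled, to accuracy $\delta$ in time polynomial in the input length and $1/\delta$.*

*Proof.* Put $w=0$ and $V=-\infty$ outside $Q$. Let $\theta=1/R$ and $Az=(1-\theta)z+\theta z_0$. If $\|u\|_\infty\le1$, then $Az+u=(1-\theta)z+\theta(z_0+Ru)$, so by concavity

$$V(Az+u)\ge V(z)-1.\tag{2}$$

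Applied at an approximate maximizer, (2) provides the inner ball for Theorem 1.7(b). Hence we can estimate $I=\int e^V$ and sample $Y$ from $e^V/I$.

By (2), $e^{V(z)}\le e^2w(\lfloor Az\rfloor)$ for all real $z$. Integrating gives $I\le e^2(1-\theta)^{-k}\sum w$.

Now put $z=\lfloor A^{-1}Y\rfloor$ and $r(Y)=w(z)e^{-V(Y)}$. Again by (2), $r\le e^2$, and $A(z+[0,1)^k)\subset Q$ whenever $z\in Q$. So for each lattice point $z'$,

$$\mathbb E[r(Y);\,z=z']=(1-\theta)^kw(z')/I.$$

In particular $\mathbb E\,r(Y)\ge e^{-2}$. Averaging $r(Y)$ therefore estimates $\sum w$, and accepting $z$ with probability $e^{-2}r(Y)$ samples from $w$. ∎

We next locate the posterior. The function $H(b)=|b|\log|b|-\sum b_e\log b_e$ is concave. For an integer vector with $k$ entries, the usual bounds on multinomial coefficients read

$$(|b|+1)^{-k}e^{H(b)}\le\operatorname{mult}(b)\le e^{H(b)}.\tag{3}$$

Let $\gamma_e$ be the piecewise linear interpolation of $\log g_e$, and put

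$$U(x)=\sum_vH(x_{(v)})+\sum_e\gamma_e(x_e),\qquad U^*=\max_{\mathcal P}U,\qquad\Lambda=m\log(4mM/\epsilon).$$

Then $U$ is concave, and $U-\Lambda\le\log W\le U$ on the integer points of $\mathcal P$.

**Proposition 2.3.** *We have $\log Z=U^*+O(\Lambda)$. In polynomial time one can find integer flows $x^1,\dots,x^{2m}\in\mathcal P$ with $U(x^j)\ge U^*-O(\Lambda)$, such that the flows outside their bounding box have total weight at most $\epsilon Z$.*

*Proof.* Given $x\in\mathcal P$, the flows between $\lfloor x\rfloor$ and $\lceil x\rceil$ form an integral polytope. On it $\sum\gamma_e$ is affine and $\sum H$ varies by $O(\Lambda)$. So linear programming rounds $x$ to an integer flow with a loss of $O(\Lambda)$ in $U$.

There are at most $(M+1)^m$ integer flows. This gives the first claim. It also gives an absolute constant $C_0$ such that the flows with $U<U^*-C_0\Lambda$ have total weight at most $\epsilon Z$.

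Fix $e$. Use binary search on the integer $k$, applying Theorem 1.7(a) to $\mathcal P\cap\{x_e\ge k\}$. This finds a $k$ and a flow with $x_e\ge k$ and $U\ge U^*-C_0\Lambda-2$, such that every flow with $x_e\ge k+1$ has $U<U^*-C_0\Lambda$. Rounding preserves $x_e\ge k$. Do the same from below, and repeat for all edges. ∎

From now on we restrict to this box, $\prod_e[l_e,u_e]$. Let $\rho_e=u_e-l_e$ be the *width* of $e$, and let $c$ be the average of the $x^j$. Then $U(c)\ge U^*-O(\Lambda)$, and $c_e$ is at distance at least $\rho_e/2m$ from both $l_e$ and $u_e$. Edges with $c_e=0$ vanish throughout the box and will be ignored.

For $e$ entering $v$, take $p_e=c_e/|c_{(v)}|$ in the definition of $\mu_v$. Put $d(t,s)=t\log(t/s)-t+s$, and recall that

$$(\sqrt t-\sqrt s)^2\le d(t,s)\le(t-s)^2/s.\tag{4}$$

The gap between $H$ and its tangent at $c_{(v)}$ is the convex function

$$D_v(b)=-\sum_eb_e\log p_e-H(b)=\sum_ed(b_e,c_e)-d(|b|,|c_{(v)}|).$$

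Hence

$$0\le D_v(b)\le\sum_ed(b_e,c_e).\tag{5}$$

Likewise, let $D_e\ge0$ be the gap on $[l_e,u_e]$ between $\gamma_e$ and a supporting line at $c_e$. It is convex, has integer breakpoints and vanishes at $c_e$.

**Proposition 2.4.** *One can compute numbers $\lambda_e$ such that for integer flows in the box,*

$$e^{-U(c)}W(x)=\prod_ee^{\lambda_e(x_e-c_e)-D_e(x_e)}\prod_v\mu_v(x_{(v)}).\tag{6}$$

*Moreover $|\lambda_e|\rho_e=O(m^3\Lambda)$, and both $D_e(t)$ and $d(t,c_e)$ are $O(m\Lambda)$ on $[l_e,u_e]$.*

*Proof.* Let $D$ be the sum of all the $D_e$ and $D_v$. Then $U(x)=U(c)+\langle\lambda,x-c\rangle-D(x)$, where $\lambda$ collects the slopes of the tangents. This gives (6).

Averaging the identity over the $x^j$ cancels the linear term. So the average of $D(x^j)$ is $O(\Lambda)$, and each $D(x^j)$ is $O(m\Lambda)$. Both $l_e$ and $u_e$ are attained among the $x^j$, so the bound on $D_e$ follows by convexity.

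For a flow $x$, walk backwards from the sink, choosing incoming edges proportionally to $x$. This random path uses $e$ with probability $x_e/M$. By the chain rule, its relative entropy with respect to the corresponding path for $c$ is $\sum_vD_v(x_{(v)})/M$. Recording only whether $e$ is used cannot increase relative entropy, so

$$\sum_vD_v(x_{(v)})\ge d(x_e,c_e).$$

Apply this to the $x^j$ and use convexity to get the bound on $d(t,c_e)$. By (5), it follows that $D=O(m^2\Lambda)$ on the whole box.

Among the edges of positive width, ignoring directions, choose a spanning forest of maximum total width. Adding differences of vertex potentials to $\lambda$ does not change $\langle\lambda,x-c\rangle$ on flows. We may therefore arrange that $\lambda=0$ on the forest.

Any other edge $e$ of positive width closes a cycle in which all widths are at least $\rho_e$. Sending $\pm\rho_e/2m$ around this cycle, starting from $c$, gives two flows in the box. Since $U\le U^*$ at both, $|\lambda_e|\rho_e/2m=O(m^2\Lambda)$. ∎

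Set

$$R=\lceil Cm^5\Lambda/\epsilon\rceil,\qquad\eta=1/(6m^2),$$

where $C$ is a sufficiently large absolute constant. The constants in $O(\cdot)$ will not depend on $C$. Call $e$ *wide* if $\rho_e>R$ and *narrow* if $1\le\rho_e\le R$.

Some values on the narrow edges may force the wide edges against the ends of their ranges, where sums are not close to integrals. We prevent this by softening the wide edges. For wide $e$, put

$$J_e=[l_e-3m\rho_e,\,u_e+3m\rho_e],\qquad\tilde D_e(t)=\min_{s\in[l_e,u_e]}\big(D_e(s)+\eta|t-s|\big).$$

The function $\tilde D_e$ is convex, nonnegative and $\eta$-Lipschitz. It agrees with $D_e$ between two integers $q_-\le c_e\le q_+$ of $[l_e,u_e]$, and grows at rate $\eta$ outside them. For the other edges put $J_e=[l_e,u_e]$ and $\tilde D_e=D_e$. In all cases let

$$G_e(k)=e^{\lambda_e(k-c_e)-\tilde D_e(k)}\,\mathbf 1\{k\in J_e\}.$$

By (4) and Proposition 2.4, $\rho_e=O(\sqrt{m\Lambda c_e}+m\Lambda)$. For wide edges this gives $\rho_e^2=O(m\Lambda c_e)$. Consequently, for every edge and every $t\in J_e$,

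$$|\lambda_e(t-c_e)|=O(m^4\Lambda),\qquad d(t,c_e)=O(m^3\Lambda).\tag{7}$$

If $e$ is wide, then also

$$|t/c_e-1|=O(m^2\Lambda/R),\qquad t\ge R.\tag{8}$$

**Proposition 2.5.** *Replace the edge factors in (6) by the $G_e$, and allow all integer flows with $x_e\in J_e$. Then no weight decreases, and the total weight increases by a factor of at most $1+\epsilon$.*

*Proof.* The first claim holds because $\tilde D_e\le D_e$. For the second, we soften one edge at a time and show that each step costs a factor of at most $1+\epsilon/2m$.

Let $Z'$ be the current total and $e$ the next edge. By induction, $Z'$ is at most twice the original total. Hence each $x^j$ has weight at least $e^{-O(\Lambda)}Z'$.

For $k\in J_e$, let $h(k)$ be the current total weight of flows with $x_e=k$, with the factor $e^{-D_e(k)}$ left out. Apply Lemma 2.1 with only $e$ cut and with each $\kappa_v$ the indicator of $\{0\}$. It shows that $h$ is log-concave. So is $\nu(k)=e^{-D_e(k)}h(k)$ on $[l_e,u_e]$. The function $\nu$ has sum $Z'$ and is at least $e^{-O(\Lambda)}Z'$ at both endpoints.

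One endpoint is at distance at least $R/2$ from the mode of $\nu$. By log-concavity, $\nu$ is at least $1/3$ of its maximum on $\Omega(R/\Lambda)$ points. Therefore

$$\max\nu=O(\Lambda Z'/R).$$

Next, $h(l_e)\ge e^{-O(\Lambda)}Z'$ and $h(q_+)\le e^{O(m\Lambda)}Z'$, while $q_+-l_e\ge R/2m$. By concavity, every increment of $\log h$ to the right of $q_+$ is at most $O(m^2\Lambda/R)\le\eta/2$. After softening, the weight to the right of $q_+$ is thus at most

$$\nu(q_+)\sum_{j\ge1}e^{-\eta j/2}\le2\max\nu/\eta.$$

The same bound holds to the left of $q_-$, and nothing changes in between. The relative increase is $O(\Lambda/\eta R)\le\epsilon/2m$. ∎

Now cut all the narrow edges. Choose a root in each component of the graph formed by all vertices and the wide edges. Let $\kappa_v$ be the indicator of $\{0\}$ at non-roots. At roots, let

$$\kappa_v(\sigma)=e^{-R|\sigma|}\,\mathbf 1\{|\sigma|\le2mR\}.$$

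Let $F$ be the resulting function of Lemma 2.1.

**Proposition 2.6.** *Suppose that $\alpha_e,\beta_e\in[l_e,u_e]$ for all narrow $e$, and that $|\alpha|=|\beta|$. Then $F(\alpha,\beta)>0$ and $|\log F(\alpha,\beta)|=O(mR^2)$. Moreover, $F(\alpha,\beta)$ can be estimated, and the wide values sampled according to (1), to accuracy $\delta$ in time polynomial in the input length, $1/\epsilon$ and $1/\delta$.*

*Proof.* The values $\alpha_e,\beta_e$ differ from $c_e$ by at most $2mR$ in total. Summing the excesses over a component cancels its wide edges. So the excesses at the roots are determined by $(\alpha,\beta)$, and their absolute values sum to at most $2mR$.

Take a spanning forest of the wide edges, and let $z\in\mathbb Z^k$ be the values on the remaining wide edges. Conservation at the non-roots determines the forest values. They are integer affine functions of $z$ whose linear coefficients lie in $\{0,\pm1\}$.

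Let $Q$ be the polytope of real $z$ for which all wide values lie in their $J_e$. Let $z_0$ consist of the corresponding coordinates of $c$. On the cube $z_0+[-R,R]^k$, every wide value is within $2mR+kR\le3mR$ of $c_e$. So this cube lies in $Q$.

Consider the concave function

$$V(z)=\sum_{e\text{ wide}}\big(\lambda_e(x_e-c_e)-\tilde D_e(x_e)\big)-\sum_vD_v(b_v).$$

By (7), $V\le O(m^5\Lambda)$ on $Q$. On the cube, (5), (7) and the Lipschitz bound give

$$V\ge-O(m^5\Lambda)-3m^2\eta R=-O(m^5\Lambda)-R/2.$$

Hence $V\ge\max V-R$ on the cube.

Put $s(j)=j!\,e^j/j^j$, with $s(0)=1$. Then

$$\mu_v(b)=e^{-D_v(b)}\,s(|b|)\Big/\prod_es(b_e),$$

and $\log s(j)=\frac12\log(2\pi j)+O(1/j)$ for $j\geq 1$. At most $2m$ of the arguments of $s$ depend on $z$. By (8), each of these is at least $R$ and varies by a relative amount $O(m^2\Lambda/R)$. So after division by a computable constant, the logarithm of the weight (1) is within $1$ of $V(z)$. Lemma 2.2 now applies. If $k=0$, there is just one term to evaluate.

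Finally, there are $e^{O(\Lambda)}$ terms, each at most $e^{O(m^5\Lambda)}$ by (7) and $\mu_v\le1$. A lattice point of the cube contributes at least $e^{-2mR^2-R-O(m^5\Lambda)}$, by (3), Proposition 2.4 and the bound on the excesses. ∎

The sum $\sum_\alpha F(\alpha,\alpha)$ consists of the softened weights of flows, together with configurations that have a nonzero excess. The latter weigh at most $e^{-R+O(m^5\Lambda)}$ in total, while the flows weigh at least $e^{-O(\Lambda)}$. So configurations with a nonzero excess make up a fraction at most $\epsilon$. By Propositions 2.3 and 2.5,

$$Z=(1+O(\epsilon))\,e^{U(c)}\sum_\alpha F(\alpha,\alpha).\tag{9}$$

By the same comparisons, a configuration with $\alpha=\beta$ drawn according to (1) is within $O(\epsilon)$ of the posterior in total variation.

It remains to write the sum in (9) as a sum over transversals. For each narrow edge create $\rho_e$ pairs, each with a left and a right element. This gives $n\le mR$ pairs in all. For a set $S$ of elements, define $\alpha$ and $\beta$ by letting $S$ contain $\alpha_e-l_e$ left elements and $u_e-\beta_e$ right elements of $e$. Then $|S|=n$ exactly when $|\alpha|=|\beta|$. For such $S$, put

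$$f(S)=F(\alpha,\beta)\prod_{e\text{ narrow}}\frac{(u_e-\alpha_e)!\,(\beta_e-l_e)!}{\rho_e!}.$$

By Lemma 2.1, $F$ is a Lorentzian function of $(\alpha-l,u-\beta)$. Apply Theorem 1.5(c) to each variable of its Lorentzian polynomial, with $r=\rho_e$. The result is a constant multiple of $\sum_Sf(S)z^S$, which is therefore Lorentzian. Proposition 2.6 supplies the other hypotheses of Theorem 1.6, with $\Gamma=O(mR^2)$.

A transversal has $\alpha=\beta$, and there are $\prod_e\binom{\rho_e}{\alpha_e-l_e}$ transversals for each $\alpha$. Their total $f$-weight is $F(\alpha,\alpha)$. Thus Theorem 1.6 estimates (9) and samples $\alpha$. We then sample the wide values by Proposition 2.6, and return $x^1$ if the result is not a flow in $\mathcal P$. Since $R$ is polynomial in $m$, $\log M$ and $1/\epsilon$, Theorem 1.2 follows. ∎

## 3 Proof of Theorem 1.3

There are $k\ge0$, $d\ge2$ and $\xi\in(0,1)$ such that $g(k)g(k+d)>0$ and

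$$g(k+j)\le\xi\,g(k)^{1-j/d}g(k+d)^{j/d},\qquad0<j<d.$$

To see this, use a gap in the support if there is one. Otherwise use $d=2$ at a point where log-concavity fails.

We reduce from perfect $2d$-dimensional matching. This problem is NP-complete, as is seen by repeating a coordinate in three-dimensional matching. We are given $2d$ disjoint classes of $q$ elements each, and $N$ tuples, each with one element from every class. We may assume that every element lies in some tuple.

Create a state for each element, a state for each tuple, and a spare state for each tuple. The chain has $r+2$ time points and moves as follows.

1. It starts uniformly on the spare states and the elements of the first $d$ classes.
2. From a spare state it moves to the corresponding tuple. From an element it moves to a uniformly chosen tuple containing that element.
3. It stays in that tuple for $r$ time points.
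4. It moves uniformly to one of the tuple's last $d$ elements or its spare state.

Let $M=dq+kN$. At the first and last time points, report exactly one individual in each element of the relevant classes and $k$ in each spare state. At each middle time point, let the count of every tuple carry the function $g$.

In an outcome consistent with the exact reports, tuple $a$ holds $k+j_a$ individuals, where $0\le j_a\le d$ and $\sum_aj_a=dq$. Put $K=g(k)^{N-q}g(k+d)^q$. The product of the $g$-factors equals $K^r$ if every $j_a$ is $0$ or $d$, and is at most $\xi^rK^r$ otherwise.

Each tuple must send exactly $k$ individuals to its spare state. So a tuple with $j_a=d$ uses all of its $2d$ elements, and a tuple with $j_a=0$ uses none. Hence a consistent outcome with all $j_a\in\{0,d\}$ exists exactly when there is a perfect matching.

Every possible outcome has probability at least $L^{-3M}$, which does not depend on $r$. Thus $p(y)\ge L^{-3M}K^r$ if there is a perfect matching, and $p(y)\le\xi^rK^r$ if there is none. For a suitable $r$ of polynomial size these bounds differ by a factor greater than $8$. A factor 2 approximation would then put NP inside BPP, which implies NP = RP. ∎

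**Final remarks.** Theorem 1.2 extends to tree-structured models in which the counts at every vertex of degree at least three are known exactly. Given those counts, the tables along the different paths of the tree are independent, and each path is a chain instance. Some such condition is needed, since one hidden vertex with three observed neighbours already encodes three-dimensional matching [15].

Section 2 applies to any acyclic network. It therefore also samples, at any temperature, the Gibbs distribution of a symmetric congestion game with nondecreasing costs on such a network. Kleer [9] studied this problem for extension-parallel networks.

The degree of our polynomial is high, and we do not propose the algorithm for practical use. We also make no claim about the mixing time of the simpler Gibbs sampler of [13].

## 4 Appendix

Here we prove Theorem 1.6. We may assume that $n\ge3$, since smaller cases can be enumerated. Let the pairs be $P_1,\dots,P_n$. Transversals have *type* $0$. A set has type $ik$ if it misses $P_i$, contains $P_k$ and meets every other pair once. Let $\Omega$ be the family of sets of all these types.

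In this section $Z$ and $Z_{ik}$ denote the total $f$-weights of the types, and $r_{ik}=Z_{ik}/Z$. If $A$ is a transversal of some of the pairs, define $Z^A$, $Z^A_{ik}$ and $r^A_{ik}$ for the remaining indices by counting only sets that contain $A$.

**Lemma 4.1.** *For distinct remaining indices, $r^A_{ik}r^A_{ki}\le1$ and $r^A_{ik}r^A_{kl}\le r^A_{il}$. Hence the product of $r^A$ around any directed cycle is at most $1$.*

*Proof.* We omit the superscript. Differentiate $\sum f(S)z^S$ in the elements of $A$. Apply $\partial_x+\partial_y$ for each remaining pair $\{x,y\}$ other than those named in the inequality. Give both elements of each named pair $P_i$ the same variable $t_i$, and set all other variables to zero. These operations preserve the Lorentzian property.

With two named pairs the result is $Z_{ki}t_i^2+Zt_it_k+Z_{ik}t_k^2$, so $4Z_{ik}Z_{ki}\le Z^2$. With three, differentiate once more in $t_l$. The Hessian is then

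$$\begin{pmatrix}2Z_{ki}&Z&2Z_{kl}\\Z&2Z_{ik}&2Z_{il}\\2Z_{kl}&2Z_{il}&0\end{pmatrix}.$$

It has exactly one positive eigenvalue, so its determinant $8(ZZ_{il}Z_{kl}-Z_{ki}Z_{il}^2-Z_{ik}Z_{kl}^2)$ is nonnegative. This gives $Z_{ik}Z_{kl}\le ZZ_{il}$. ∎

Call multipliers $w_0=1$ and $w_{ik}$ *admissible* if $1/4\le w_{ik}r_{ik}\le4$. Fix such multipliers. Let $\omega(S)$ be $f(S)$ times the multiplier of its type, and let $\pi=\omega/\omega(\Omega)$. Then $\omega(\Omega)\le4n^2Z$, and each type has probability at least $1/(16n^2)$.

A *stem* is a transversal of all pairs but one. Every $n$-element superset of a stem lies in $\Omega$. Our Markov chain $P$ deletes a uniformly chosen element of the current set. If a stem $B$ remains, it moves to a set $S\supset B$ chosen proportionally to $\omega$. Otherwise it stays where it was. This chain is reversible for $\pi$.

For $\phi:\Omega\to\mathbb R$ put

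$$E_B=\min_t\sum_{S\supset B}\omega(S)(\phi(S)-t)^2,\qquad E=\sum_{B\text{ stem}}E_B.$$

Then

$$\langle\phi,(I-P)\phi\rangle_\pi=\frac{E}{n\,\omega(\Omega)}.\tag{10}$$

Each set contains at most $n$ stems, so (10) is at most $\|\phi\|_\pi^2$. Thus the spectrum of $P$ lies in $[0,1]$.

Fix $i$. A *frame* consists of a set $O$ of indices other than $i$, a transversal $A$ of the pairs outside $O\cup\{i\}$, and a set $Q$ of elements lying neither in $A$ nor in the pairs of $O$.

For $s\in Q$, consider the sets formed by $A$, $s$ and a transversal of $O$. Let $u_s$ be their total $f$-weight, $w_s$ their common multiplier, and $\phi_s$ the $f$-weighted mean of $\phi$ over them. For $k\in O$ and distinct $s,t\in Q$, let $a^k_{st}$ be the $f$-weight of the sets formed by $A$, $s$, $t$ and a transversal of $O\setminus\{k\}$. Put $a^k_{ss}=0$.

**Lemma 4.2.** *If $\sum_su_sh_s=0$, then*

$$\Big(\sum_su_sh_s\phi_s\Big)^2\le\mathcal R\sum_{B\supset A,\ B\cap P_i=\emptyset}E_B,\qquad\text{where}\quad\mathcal R=\sum_s\frac{u_sh_s^2}{w_s}-\sum_{k\in O}\frac{h^{\mathsf T}a^kh}{w_{ik}}.$$

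*Proof.* We use induction on $|O|$. If $O$ is empty, then $A$ is a stem. The claim follows from Cauchy–Schwarz, since any constant may be subtracted from $\phi$.

Otherwise take $j\in O$, with $P_j=\{x,y\}$. Split $u_s=u_s^x+u_s^y$ according to the element chosen from $P_j$. Put

$$\Delta=\sum_su_s^xh_s=-\sum_su_s^yh_s.$$

Let $u_*$ be the weight of the sets formed by $A$, $x$, $y$ and a transversal of $O\setminus\{j\}$.

Differentiate as in Lemma 4.1, in the elements of $A$ and the pairs of $O\setminus\{j\}$, and keep only the variables in $Q\cup P_j$. This gives a Lorentzian quadratic. Its Hessian has the block $a^j$ on $Q$, the entries $u_s^x$ and $u_s^y$ between $Q$ and $P_j$, the entry $u_*$ at $(x,y)$, and zero diagonal.

The associated form is positive at $e_x+e_y$. The vector $h+(\Delta/u_*)(e_x-e_y)$ is orthogonal to $e_x+e_y$ for this form, so the form is nonpositive there. This says that

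$$2\Delta^2/u_*\le-h^{\mathsf T}a^jh.\tag{11}$$

Since $j$ was arbitrary, $\mathcal R\ge0$ in every frame.

Now form two frames with $j$ removed from $O$. In the first, add $x$ to $A$ and $y$ to $Q$, and put $h_y=-\Delta/u_*$. In the second, add $y$ to $A$ and $x$ to $Q$, and put $h_x=\Delta/u_*$. Both satisfy the hypothesis of the lemma.

The new element of $Q$ describes the same sets in the two frames, and its coefficients are opposite. Therefore the two sums $\sum u_sh_s\phi_s$ add up to the original one. For the same reason, so do the two forms $h^{\mathsf T}a^kh$ for each $k\ne j$. The two sums of $E_B$ also add up to the original one.

The two sums $\sum u_sh_s^2/w_s$ add up to the original one plus $2\Delta^2/(u_*w_{ij})$. By (11), the two new values of $\mathcal R$ therefore have sum at most $\mathcal R$. The induction hypothesis and Cauchy–Schwarz complete the proof. ∎

Let $\hat\phi$ equal $\phi$ on transversals, and equal the mean of $\phi$ over the type on each other type.

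**Lemma 4.3.** $\operatorname{Var}_\pi\hat\phi\le256n^5\langle\phi,(I-P)\phi\rangle_\pi$.

*Proof.* Let $\phi_0$ and $v_0$ be the $f$-weighted mean and variance of $\phi$ on transversals. Reveal a random transversal one pair at a time, in the following order. When $A$ has been revealed, choose a remaining $i$ such that $r_{ik}r^A_{ki}\le1$ for all other remaining $k$. Such an $i$ exists. Otherwise there would be a directed cycle along which all these products exceed $1$, contradicting Lemma 4.1.

Apply Lemma 4.2 with $Q=P_i=\{x,y\}$ and $h=(1/u_x,-1/u_y)$. Here $u_x+u_y=Z^A$ and $a^k_{xy}=Z^A_{ki}$. Hence

$$\mathcal R=\frac{Z^A}{u_xu_y}\Big(1+2\sum_k\frac{r^A_{ki}}{w_{ik}}\Big)\le\frac{8nZ^A}{u_xu_y},$$

and so

$$\frac{u_xu_y}{Z^A}(\phi_x-\phi_y)^2\le8n\sum_{B\supset A}E_B.$$

Summed over all nodes $A$ of the decision tree, the left side equals $Zv_0$. Two nodes at the same depth disagree on some pair, so no stem contains both. Thus $v_0\le8n^2E/Z$.

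Next fix a type $ik$, and let $\phi_{ik}$ be the mean of $\phi$ on it. Write $P_k=\{x,y\}$, where the transversals containing $x$ have weight $Z'\ge Z/2$. Let $\phi'$ be the mean of $\phi$ on these transversals. Apply Lemma 4.2 with $A=\{x\}$, $Q=P_i\cup\{y\}$, $h=-1/Z'$ on $P_i$, and $h_y=1/Z_{ik}$.

The first sum in $\mathcal R$ is at most $6/Z$. For $l\in O$, Lemma 4.1 gives

$$-\frac{h^{\mathsf T}a^lh}{w_{il}}\le\frac{2Z_{lk}}{Z'Z_{ik}}\cdot\frac{4Z_{il}}Z\le\frac{16}Z.$$

Therefore $(\phi_{ik}-\phi')^2\le16nE/Z$. Also $(\phi'-\phi_0)^2\le2v_0$, so $(\phi_{ik}-\phi_0)^2\le64n^2E/Z$.

It follows that $\operatorname{Var}_\pi\hat\phi\le64n^2E/Z$, and (10) finishes the proof. ∎

Call a distribution *warm* if its density $\psi$ with respect to $\pi$ is at most $K=64n^2$ and is constant on each type other than $0$. For such a $\psi$, put $\phi=P^{2\tau}(\psi-1)$. The spectral theorem gives $\langle\phi,(I-P)\phi\rangle_\pi\le K/4\tau$. By Lemma 4.3 and Cauchy–Schwarz,

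$$\|P^\tau\psi-1\|_\pi^2=\langle\psi-1,\phi\rangle_\pi=\langle\psi-1,\hat\phi\rangle_\pi\le8Kn^{5/2}/\sqrt\tau.\tag{12}$$

So from a warm start, the chain comes within total variation $\delta$ of $\pi$ in a number of steps polynomial in $n$ and $1/\delta$.

We can now describe the algorithm. Rescale so that $e^{-2\Gamma}\le f\le1$. Put $J=\lceil4\Gamma\rceil$ and $f_j=f^{j/J}$ for $0\le j\le J$. Each $f_j$ has a Lorentzian generating polynomial by Theorem 1.5(d), and $1/2\le f_{j+1}/f_j\le1$. Let $Z_j$ be the transversal sum of $f_j$. For $j=0$ we have $Z_0=2^n$, the multipliers $w_{ik}=4$ are admissible, and we start from a uniform transversal.

Phase $j$ uses the chain for $f_j$ and consists of *rounds*. A round runs $\tau$ steps and records the type of the resulting set $S$. If $S$ is a transversal, the round also records a coin toss with success probability $f(S)^{1/J}/2\in[1/4,1/2]$. After a fixed number of rounds, a phase $j<J$ does three things.

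1. It estimates $Z_{j+1}/Z_j$ by twice the success frequency of the coin.
2. It continues with further rounds, up to a fixed cap, until one ends in a transversal. This is the starting state of the next phase.
3. It multiplies each $w_{ik}$ by the ratio of the observed frequencies of types $0$ and $ik$.

Phase $J$ returns the first transversal at which a round ends, again subject to the cap.

Suppose first that each round produced an exact independent draw from the current $\pi$. Every type has probability at least $1/(16n^2)$. By Hoeffding's inequality, polynomially many rounds therefore ensure the following with probability $1-\epsilon$. No cap is reached, each $Z_{j+1}/Z_j$ is estimated within a factor $e^{\pm\epsilon/J}$, and each new $w_{ik}$ is within a factor $2$ of $1/r_{ik}$ for $f_j$. The last property makes the multipliers admissible for $f_{j+1}$. The product of the estimated ratios with $2^n$ then approximates $Z_J$, and the returned transversal has the required law up to $O(\epsilon)$.

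In this ideal process, as long as the multipliers are admissible, the state at the start of each round is warm conditionally on everything recorded. Indeed, conditioning on the type costs a factor of at most $16n^2$ in the density. The coin and a change of phase each cost a factor of at most $2$, and they concern only transversals.

Now replace the ideal rounds by real ones, one at a time, beginning with the last. For this comparison, stop both processes if the multipliers become inadmissible. By (12), each replacement changes the law of the outcome by at most $\delta$. Taking $\delta$ to be $\epsilon$ divided by the maximal number of rounds gives total error $O(\epsilon)$ with polynomial $\tau$.

Finally, each step uses at most $n+1$ values of $f$. An oracle with relative error and failure probability $\delta'$ changes each step or coin toss by $O(n\delta')$ in total variation. An inverse polynomial $\delta'$ therefore suffices, and rescaling $\epsilon$ proves Theorem 1.6. ∎

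## References

[1] Y. Akagi, N. Marumo, H. Kim, T. Kurashima and H. Toda, Non-approximate inference for collective graphical models on path graphs via discrete difference of convex algorithm, *NeurIPS*, 2021.

[2] N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant, Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid, *STOC*, 2019.

[3] G. Bernstein, R. McKenna, T. Sun, D. Sheldon, M. Hay and G. Miklau, Differentially private learning of undirected graphical models using collective graphical models, *ICML*, 2017.

[4] P. Brändén and J. Huh, Lorentzian polynomials, *Ann. of Math.* 192 (2020), 821–891.

[5] M. Cryan and M. Dyer, A polynomial-time algorithm to approximately count contingency tables when the number of rows is constant, *J. Comput. System Sci.* 67 (2003), 291–310.

[6] M. Dyer, R. Kannan and J. Mount, Sampling contingency tables, *Random Structures Algorithms* 10 (1997), 487–506.

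[7] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[8] M. Jerrum, A. Sinclair and E. Vigoda, A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries, *J. ACM* 51 (2004), 671–697.

[9] P. Kleer, Sampling from the Gibbs distribution in congestion games, *EC*, 2021.

[10] L.-P. Liu, D. Sheldon and T. G. Dietterich, Gaussian approximation of collective graphical models, *ICML*, 2014.

[11] L. Lovász and S. Vempala, Fast algorithms for logconcave functions: sampling, rounding, integration and optimization, *FOCS*, 2006.

[12] OpenAI, preprint on approximate counting of common bases of two matroids, 2026 (cited from memory).

[13] D. Sheldon and T. G. Dietterich, Collective graphical models, *NIPS*, 2011.

[14] D. Sheldon, M. A. S. Elmohamed and D. Kozen, Collective inference on Markov models for modeling bird migration, *NIPS*, 2007.

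[15] D. Sheldon, T. Sun, A. Kumar and T. G. Dietterich, Approximate inference in collective graphical models, *ICML*, 2013.

[16] R. Singh, I. Haasler, Q. Zhang, J. Karlsson and Y. Chen, Inference with aggregate data: an optimal transport approach, arXiv:2003.13933.

[17] T. Sun, D. Sheldon and A. Kumar, Message passing for collective graphical models, *ICML*, 2015.
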